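# Exact Aggregation of Identical Generators for Every Bounded Mixed-Binary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical generators in unit commitment (UC) are aggregated by writing a formulation for one generator and multiplying its right-hand side by the number of units. The aggregation is exact if every solution can be split into feasible individual schedules. Known compact exact aggregations rely on special structure, such as total unimodularity. We show that no such structure is needed if the size may depend on the number of units. Every bounded mixed-binary linear model of a generator has an explicit reformulation, of size polynomial in $k$ and in the size of the model, whose aggregation is exact for up to $k$ units. We also show that the worst-case exponent of $k$ is two. For a model of size $S$ with $n$ binary variables, size $O(n^2k^2S)$ suffices if there are no continuous variables. In general, a probabilistic construction gives size $k^{2+\varepsilon}(2n)^{O(1/\varepsilon)}S$ for every $\varepsilon\in(0,1]$. Conversely, for every $k\ge2$ there is a fuel-limited generator with $O(\log^2k)$ periods for which every exact aggregation of up to $k$ units has more than $k^2/24$ inequalities.

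## Nomenclature

### Indices and Sets

| | |
|---|---|
| $a\in[n]$ | Binary variables of one generator: $1,\dots,n$. |
| $s,y\in\mathbb F$ | Rows and columns of a table, where $\mathbb F$ is the field of integers modulo $q$. |
| $\Pi$ | Feasible schedules of one generator. |
| $\Pi^{\oplus N}$ | Sums of $N$ members of $\Pi$, with $\Pi^{\oplus0}=\{0\}$. |
| $\mathcal M$ | A multiset of vectors in $\{0,1\}^n$. |

### Parameters

| | |
|---|---|
| $\mathbf A,\mathbf B,\mathbf b$ | Constraint data of one generator. |
| $d$ | Number of continuous variables of one generator. |
| $k$ | Largest number of generators to be aggregated. |
| $q$ | A prime. |
| $S$ | Size of the single-generator model. |

### Variables

| | |
|---|---|
| $u,\ p$ | Binary and continuous variables of one generator. |
| $N$ | Number of generators in a group. |
| $U,\ P$ | Sums of $u$ and $p$ over the group. |
| $N^{s,y},U^{s,y},P^{s,y}$ | The same quantities for the generators in cell $(s,y)$. |

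## 1 Introduction

Unit commitment (UC) is usually solved as a mixed-integer linear program (MILP), and identical generators give this MILP many equivalent solutions. One can respond with special branching rules [2] or with symmetry-breaking inequalities [3]. Knueven, Ostrowski, and Watson [1] obtained large speedups by instead replacing each group of identical generators with a single aggregated unit. They proved that nothing is lost for two formulations: the 3-bin formulation of a fast-ramping generator, and an extended formulation with separate variables for every interval of operation. Both results rest on the integer decomposition property of totally unimodular systems [4]. Their work raises the question of which generator models can be aggregated exactly. A single fuel or emission limit already puts a model outside these arguments.

Later work on UC has concentrated on ramping. The errors of clustered models are examined in [5], and stronger clustered models are proposed in [6, 7]. Duan and Li [8] recently showed that both of the stronger models admit solutions that cannot be disaggregated.

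For general MILPs, aggregation is known as orbital shrinking [9]. It gives a relaxation, and exactness is recovered by a decomposition algorithm. Exact compact aggregation is available under total unimodularity assumptions [10], and for sets definable in monadic second-order logic on graphs of bounded treewidth [11]. Without such structure one can introduce a count for every feasible binary vector, as in the Dantzig–Wolfe reformulation with identical subproblems [11, 12]. That model has exponential size, and we know of no earlier general construction of polynomial size.

In this paper we give such a construction. It applies to every bounded mixed-binary linear model, requires no convex hull description, and has size polynomial in the size of the model and in the bound $k$ on the number of units. We then show that the worst-case dependence on $k$ is quadratic, up to a factor $k^\varepsilon$ and factors polynomial in the size of one generator for fixed $\varepsilon$. Thus exact aggregation is always possible for these models, but it can be forced to be much larger than the disaggregated model, which grows linearly in $k$. The results concern formulation size, and we make no claim about solution times.

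Several ingredients come from other fields. We sort schedules into cells with the Reed–Solomon construction of Kautz and Singleton [13]. Cells that store a count and a sum appear in invertible Bloom filters [14]. Recovering polynomials from unordered lists of their values, by factoring a bivariate polynomial, is due to Ar, Lipton, Rubinfeld, and Sudan [15]. The new step is to show that a short list of *linear* constraints forces an arbitrary integer table to come from actual schedules. Our lower bound adapts the covering arguments for superimposed codes [16] and neighborly polytopes [17] to formulations with integer variables. It uses the link between extended formulations and set disjointness [18, 21].

Section 2 defines exact aggregation. Section 3 gives the construction and a disaggregation algorithm, and Section 4 proves the lower bound. Section 5 concludes. The appendix proves the nearly quadratic bound for models with continuous variables.

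## 2 Unit Commitment Formulation

We describe a generator by a nonempty set

$$\Pi=\{(u,p)\in\{0,1\}^n\times\mathbb R^d \mid \mathbf Au+\mathbf Bp\le\mathbf b\},\tag{1}$$

where $n\ge1$. We assume that the inequalities include $0\le u\le1$ and define a bounded polyhedron, and we assume nothing else about them. We call $u$ the *commitment*. The vector $p$ may contain outputs, reserves, storage levels, and the variables of a piecewise linear cost. The *size* of a formulation is its number of variables plus its number of constraints, and $S$ is the size of (1).

The objective and the system constraints of UC are linear and depend on a group of $N$ identical generators only through the sum $(U,P)$ of their schedules. It is therefore enough to model $\Pi^{\oplus N}$. Adding $N$ copies of (1) gives

$$\mathbf AU+\mathbf BP\le\mathbf bN,\qquad U\in\mathbb Z^n.\tag{2}$$

In general (2) is only a relaxation, even if (1) describes the convex hull. For example, let $\Pi=\{(0,0,0),(0,1,1),(1,0,1),(1,1,0)\}$. The vector $(1,1,1)$ lies in $2\operatorname{conv}(\Pi)$, but its coordinate sum is odd, so it is not in $\Pi^{\oplus2}$.

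The remedy in [1] is to reformulate the single generator with additional variables before adding the copies. The following definition describes this method in general.

**Definition 1.** *An* aggregated formulation *is a system of homogeneous linear equations and inequalities in $(N,U,P)$ and auxiliary variables, in which $N$ and some other variables are integer. It is* $k$-exact *for $\Pi$ if, for each $N\in\{0,\dots,k\}$, its solutions with that value of $N$ project onto $\Pi^{\oplus N}$.*

At $N=1$ we have a formulation of one generator, and changing $N$ only scales its right-hand side. In particular, the sum of two solutions is a solution. To prove $k$-exactness it suffices to check two things: every point of $\Pi$ extends to a solution with $N=1$, and every solution with $0\le N\le k$ has $(U,P)\in\Pi^{\oplus N}$.

As in [1], generators with the same commitment can share their output equally. We call a pair $(N,U)$ *pure* if $N$ is a nonnegative integer and $U=Nu$ for some $u\in\{0,1\}^n$.

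**Lemma 1.** *If $(N,U,P)$ satisfies (2) and $(N,U)$ is pure, then $(U,P)\in\Pi^{\oplus N}$.*

*Proof.* If $N\ge1$, then $(U/N,P/N)\in\Pi$. If $N=0$, then $U=0$ and $\mathbf BP\le0$, and boundedness gives $P=0$. □

## 3 Disaggregating Solutions

By Lemma 1, it is enough to partition the group into pure parts. One part for each commitment would take up to $2^n$ parts. We use many coarse partitions instead. The difficulty is that a solution might describe a different group of generators in each partition. We first give constraints that exclude this, and then add the continuous variables.

### 3.1 Disaggregating Commitments

Let $q>nk$ be prime. Let $L_1,\dots,L_n\in\mathbb F[X]$ be the Lagrange polynomials of degree less than $n$ for the nodes $1,\dots,n$. The *fingerprint* of $u\in\{0,1\}^n$ is

$$f_u(X)=\sum_{a\in[n]}u_aL_a(X).$$

Since $f_u(a)=u_a$, distinct commitments have distinct fingerprints, and these agree at no more than $n-1$ points of $\mathbb F$.

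The *table* of a multiset $\mathcal M$ has a cell for each $(s,y)\in\mathbb F^2$. The cell records the number $N^{s,y}$ and the sum $U^{s,y}$ of the members $u$ with $f_u(s)=y$. Consider the following system, in which all congruences are modulo $q$ and $0^0=1$:

$$0\le U^{s,y}_a\le N^{s,y}\qquad\forall s,y\in\mathbb F,\ a\in[n]\tag{3a}$$

$$\sum_{y\in\mathbb F}(N^{s,y},U^{s,y})=(N,U)\qquad\forall s\in\mathbb F\tag{3b}$$

$$N^{a,y}=0\qquad\forall a\in[n],\ y\in\mathbb F\setminus\{0,1\}\tag{3c}$$

$$\sum_{a\in[n]}L_a(s)\,U^{s,y}_a\equiv yN^{s,y}\qquad\forall s,y\in\mathbb F\tag{3d}$$

$$\sum_{s,y\in\mathbb F}s^iy^j\,(N^{s,y},U^{s,y})\equiv0\qquad\forall\,1\le j\le k,\ \ 0\le i\le q-2-nj\tag{3e}$$

$$N^{s,y}\in\mathbb Z,\quad U^{s,y}\in\mathbb Z^n\qquad\forall s,y\in\mathbb F.\tag{3f}$$

Each congruence is written as a homogeneous linear equation, by reducing its coefficients modulo $q$ and adding $q$ times a new integer variable. There are at most $(n+1)kq\le2q^2$ congruences in (3e), so (3) has size $O(nq^2)$.

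**Theorem 1.** *Let $q>nk$ be prime. The table of every multiset satisfies (3). Conversely, every solution of (3) with $N\le k$ is the table of a unique multiset of $N$ vectors in $\{0,1\}^n$.*

*Proof.* Recall that $\sum_{s\in\mathbb F}s^t$ is $-1$ if $t$ is a positive multiple of $q-1$, and is $0$ for all other $t\ge0$. The table of a single vector $u$ satisfies (3e), because $X^if_u(X)^j$ has degree at most $q-2$. It clearly satisfies the other constraints, and the first claim follows by addition.

For the converse we may assume $N\ge1$. Give the monomial $X^iY^j$ the *weight* $i+nj$, and give a polynomial the largest weight of its monomials. Weights add under multiplication. Call a polynomial in $\mathbb F[X,Y]$ *balanced* if it is monic in $Y$ and its weight is $n$ times its degree in $Y$.

The factors of a polynomial that is monic in $Y$ can be scaled to be monic in $Y$, and each then has weight at least $n$ times its degree in $Y$. Hence the monic factors of a balanced polynomial are balanced. We will also use the following consequence of $q>nk$:

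$$\text{if }G\text{ has weight at most }nk\text{ and }G(s,Y)=0\text{ in }\mathbb F[Y]\text{ for all }s\in\mathbb F,\text{ then }G=0.\tag{4}$$

*Step 1: the rows come from one polynomial.* Let $m(s,y)$ be any of the arrays $N^{s,y}$, $U_a^{s,y}$, and $N^{s,y}-U_a^{s,y}$. Its entries are nonnegative integers, and all its rows have the same sum, which is at most $k$. View row $s$ as a multiset that contains $y$ with multiplicity $m(s,y)$.

For $1\le j\le k$, the power sum $s\mapsto\sum_yy^jm(s,y)$ is represented by a polynomial $g=\sum_{t=0}^{q-1}g_tX^t$. For $0\le i\le q-2$ we have $\sum_ss^ig(s)=-g_{q-1-i}$, so (3e) gives $\deg g\le nj$. The numbers $1,\dots,k$ are invertible in $\mathbb F$. By Newton's identities and induction on $j$, the $j$th elementary symmetric function of row $s$ is therefore also a polynomial in $s$ of degree at most $nj$. Hence there is a balanced polynomial whose value at $X=s$ is

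$$\prod_{y\in\mathbb F}(Y-y)^{m(s,y)}$$

for every $s$. Denote these polynomials, for the three kinds of array, by $\Phi$, $\Phi_{a,1}$, and $\Phi_{a,0}$. By (4), $\Phi=\Phi_{a,0}\Phi_{a,1}$ for every $a$.

*Step 2: each factor has a commitment.* Write $\Phi=\prod_iG_i^{m_i}$, where the $G_i$ are distinct, irreducible, and balanced. Each has positive degree in $Y$.

At $s=a$, Constraint (3d) reads $U_a^{a,y}\equiv yN^{a,y}$. All entries lie between $0$ and $k<q$, so $U_a^{a,0}=0$ and $U_a^{a,1}=N^{a,1}$. Together with (3c), this shows that $\Phi_{a,0}(a,Y)$ is a power of $Y$ and $\Phi_{a,1}(a,Y)$ is a power of $Y-1$. Hence no $G_i$ divides both $\Phi_{a,0}$ and $\Phi_{a,1}$, and $G_i^{m_i}$ divides exactly one of them. Let $u^i_a\in\{0,1\}$ be the second index of that one.

Let $e_i(s,y)$ be the multiplicity of $y$ as a root of $G_i(s,Y)$. Comparing root multiplicities gives the integer identity

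$$(N^{s,y},U^{s,y})=\sum_im_i\,e_i(s,y)\,(1,u^i).\tag{5}$$

*Step 3: each factor is linear.* Fix $i$ and put

$$H=(Y-f_{u^i}(X))\prod_{j\ne i}G_j.$$

For each $s$, the polynomial $G_i(s,Y)$ splits over $\mathbb F$, since it divides $\Phi(s,Y)$. We claim that each of its roots $y$ is a root of $H(s,Y)$. This is clear if $e_j(s,y)>0$ for some $j\ne i$. Otherwise (3d) and (5) give

$$N^{s,y}\,(f_{u^i}(s)-y)\equiv0,\qquad 0<N^{s,y}<q,$$

so $y=f_{u^i}(s)$, which proves the claim.

Differentiation lowers the multiplicity of a root by at most one. Therefore $G_i(s,Y)$ divides $H(s,Y)\,\partial_YG_i(s,Y)$ for every $s$.

The polynomial $H\,\partial_YG_i$ has weight at most $n\sum_j\deg_YG_j\le nk$. Divide it by $G_i$ as a polynomial in $Y$. Since $G_i$ is balanced, this division does not increase weight and commutes with substituting $X=s$. By (4) the remainder is zero.

So the irreducible polynomial $G_i$ divides $H\,\partial_YG_i$. It does not divide any other $G_j$. It does not divide $\partial_YG_i$, which has lower degree and is nonzero because $1\le\deg_YG_i<q$. Hence $G_i=Y-f_{u^i}(X)$.

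Equation (5) now says that the solution is the table of the multiset with $m_i$ copies of each $u^i$. Finally, any multiset $\mathcal M$ with this table satisfies $\prod_{u\in\mathcal M}(Y-f_u)=\Phi$ by (4), so it is unique. □

### 3.2 Disaggregating Power

We now impose the constraints of the generator in every cell:

$$\mathbf AU^{s,y}+\mathbf BP^{s,y}\le\mathbf bN^{s,y}\qquad\forall s,y\in\mathbb F\tag{6a}$$

$$\sum_{y\in\mathbb F}P^{s,y}=P\qquad\forall s\in\mathbb F.\tag{6b}$$

**Theorem 2.** *Let $\Pi$ be any generator of the form (1), and let $q$ be prime. Suppose that $q>nk^2$, or that $d=0$ and $q>nk$. Then (3, 6) is $k$-exact for $\Pi$. In particular, $\Pi$ has a $k$-exact formulation of size $O(n^2k^4S)$, and of size $O(n^2k^2S)$ if $d=0$.*

*Proof.* A schedule $(u,p)\in\Pi$ extends to a solution by placing $(1,u,p)$ in cell $(s,f_u(s))$ of every row.

Conversely, take a solution with $N\le k$. By Theorem 1, its integer part is the table of a multiset $\mathcal M$. Two distinct commitments share a cell in at most $n-1$ rows.

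Suppose $q>nk^2$. Then $q>\binom k2(n-1)$, so there is a row in which no two distinct members of $\mathcal M$ share a cell. Every cell of that row is pure. Apply Lemma 1 to each of them and add the results, using (3b) and (6b).

Suppose $d=0$ and $q>nk$. Then $q>(k-1)(n-1)$, so each $u\in\mathcal M$ lies in some cell that contains only copies of $u$. Constraint (6a) for that cell gives $u\in\Pi$. Hence $U\in\Pi^{\oplus N}$.

The size is $O(q^2S)$, and by Bertrand's postulate $q$ can be chosen within a factor of two of its lower bound. □

Algorithm 1 records the resulting procedure. The factorization in Theorem 1 is needed only to prove that the procedure succeeds.

**Algorithm 1** (Read Off a Row) Recovers individual schedules from a solution of (3, 6) with $q>nk^2$ and $N\le k$.

1. Find $s\in\mathbb F$ such that $(N^{s,y},U^{s,y})$ is pure for all $y$.
2. For each $y$ with $N^{s,y}>0$, assign the schedule $(U^{s,y},P^{s,y})/N^{s,y}$ to $N^{s,y}$ generators.

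The formulation can be written down in time polynomial in $k$ and in the encoding length of (1), since all new coefficients are integers of absolute value at most $q$. It contains no generator labels: by Theorem 1, each multiset of at most $k$ feasible commitments corresponds to exactly one value of the integer variables. Adding (6a) along a row gives the inequalities in (2), so the linear relaxation is at least as strong as that of the disaggregated model.

### 3.3 Reducing the Dependence on the Number of Generators

With continuous variables, Theorem 2 needs one row that separates all commitments at once. This is what raises $k^2$ to $k^4$. Almost all of the loss can be avoided by splitting the group in several stages, with each part free to use its own row at the next stage.

**Theorem 3.** *There is an absolute constant $C$ such that, for all integers $k,\ell\ge1$, every generator of the form (1) has a $k$-exact formulation of size at most*

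$$(2n)^{C\ell}\,k^{2+C/\ell}\,S.$$

Taking $\ell=\lceil C/\varepsilon\rceil$ gives the bound stated in the abstract. The proof is in the appendix. Unlike the construction in Theorem 2, it involves a random choice.

## 4 The Cost of Aggregation

We now show that the exponent two cannot be lowered. Consider a block-loaded generator, which produces a fixed output whenever it is on. Suppose it burns $\varphi_t$ units of fuel when it runs in period $t$, and that its only constraint is a fuel limit:

$$\Pi=\Big\{u\in\{0,1\}^{\mathbf T}\ \Big|\ \sum_t\varphi_tu_t\le\mathbf F\Big\}.\tag{7}$$

**Theorem 4.** *For every $k\ge2$ there is a generator of the form (7), with $\mathbf T=O(\log^2k)$ and positive integer data of $O(\log^2k)$ bits, for which every $k$-exact formulation has more than $k^2/24$ inequalities. This holds for any number of equations and integer variables, and for arbitrary real coefficients.*

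Bounds on variables count as inequalities. For this generator Theorem 2 gives size $O(k^2\log^6k)$, while the disaggregated model has size $O(k\log^2k)$.

The proof adds $k+1$ single-generator solutions and subtracts one more. The result satisfies all equations and integrality conditions, so only the inequalities can exclude it. We first collect the probabilistic fact that lets us choose these solutions.

### 4.1 A Lemma on Disjoint Sets

Let $h\equiv3\pmod4$. In this section, random sets $I$ and $J$ are subsets of $[h]$ of size $(h+1)/4$. Let $\mu_0$ be the uniform distribution on pairs $(I,J)$ of such sets with $I\cap J=\emptyset$. Let $\mu_1$ be the uniform distribution on pairs with $|I\cap J|=1$.

We use Razborov's lemma [20], in the form given by [21, Lemma 4] with $\epsilon=1/2$. There is a constant $\gamma>0$ such that, for all sufficiently large $h$ and all families $\mathcal I,\mathcal J$ of these sets,

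$$\tfrac12\mu_0(\mathcal I\times\mathcal J)\le\mu_1(\mathcal I\times\mathcal J)+2^{-\gamma h}.\tag{8}$$

We extend (8) by the familiar device of comparing two numbers through hashes of their prefixes [22]. Put $\eta=3h\,2^{-\gamma h/2}$.

**Lemma 2.** *Let $h$ be large enough for (8). Rank the subsets of $[h]$ of size $(h+1)/4$ as $0,1,2,\dots$ in any order. Let $\tau(I)\in\{0,\dots,2^h-1\}$ be arbitrary, and let $E=\{(I,J)\mid\operatorname{rank}(J)<\tau(I)\}$. Then $\mu_0(E)\le2(\mu_1(E)+\eta)$.*

*Proof.* Write $\operatorname{rank}(J)$ and $\tau(I)$ with $h$ bits. Partition $E$ into $E_1,\dots,E_h$ according to the first bit in which they differ. Grouping by the common prefix $w$ gives $E_i=\bigcup_w\mathcal I_w\times\mathcal J_w$, where the families $\mathcal I_w$ are pairwise disjoint, and so are the families $\mathcal J_w$.

Color the prefixes independently and uniformly with $K=\lceil2^{\gamma h/2}\rceil$ colors. For each color, form the product $(\bigcup\mathcal I_w)\times(\bigcup\mathcal J_w)$, where both unions run over the prefixes of that color. These $K$ products are disjoint and cover $E_i$. A pair outside $E_i$ is covered with probability at most $1/K$. Applying (8) to each product and taking expectations gives

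$$\tfrac12\mu_0(E_i)\le\mu_1(E_i)+1/K+K2^{-\gamma h}\le\mu_1(E_i)+3\cdot2^{-\gamma h/2}.$$

Now sum over $i$. □

### 4.2 Proof of the Lower Bound

*Proof of Theorem 4.* Choose $h=O(\log k)$ such that (8) holds and $\eta\le k^{-2}$.

*The generator.* We place the correlation polytope of [18] on a face of a knapsack polytope, in the spirit of [19]. Index the periods by $(i;\alpha)$ and $(i,j;\alpha\beta)$, where $i,j\in[h]$, $i<j$, and $\alpha,\beta\in\{0,1\}$. Thus $\mathbf T=2h^2$. Consider the equations

$$\begin{aligned}
&u_{i;0}+u_{i;1}=1&&\forall i\\
&u_{i,j;00}+u_{i,j;01}+u_{i,j;10}+u_{i,j;11}=1&&\forall i<j\\
&u_{i;0}+u_{i,j;10}+u_{i,j;11}=1&&\forall i<j\\
&u_{j;0}+u_{i,j;01}+u_{i,j;11}=1&&\forall i<j.
\end{aligned}\tag{9}$$

They have exactly one binary solution $u(J)$ for each $J\subseteq[h]$, and no others. In $u(J)$ we have $u_{i;1}=1$ exactly when $i\in J$, and $u_{i,j;11}=1$ exactly when $i,j\in J$.

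Multiply the equations by $1,5,5^2,\dots$ and add them to obtain $\sum_t\varphi_tu_t=\mathbf F$. This defines the data in (7). At a binary point every left-hand side of (9) lies in $\{0,\dots,4\}$. By uniqueness of base-5 expansions, the schedules that use all the fuel are exactly the $u(J)$.

For a set $I$, define the linear function

$$\lambda_I(N,U)=N-\sum_{i\in I}U_{i;1}+2\sum_{i,j\in I,\ i<j}U_{i,j;11}.$$

For every $J\subseteq[h]$ it satisfies

$$\lambda_I(1,u(J))=(1-|I\cap J|)^2\ge0.\tag{10}$$

*Comparing slacks.* Suppose that a $k$-exact formulation has $M\le k^2/24$ inequalities. For each $J$, fix a solution $z(J)$ with $N=1$ and $U=u(J)$. Let $\sigma_r(J)\ge0$ be its slack in inequality $r$. Define

$$\pi_r(I,J^*)=\Pr_{J\sim\mu_1(\cdot\mid I)}\big[\sigma_r(J)\ge\sigma_r(J^*)\big].$$

Fix $r$ and $\theta\in[0,1]$. For each $I$, the sets $J^*$ with $\pi_r(I,J^*)\le\theta$ form an initial segment in the order of decreasing $\sigma_r$. This segment has probability at most $\theta$ under $\mu_1(\cdot\mid I)$, as one sees by applying the definition of $\pi_r$ to its last member. Lemma 2 therefore gives

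$$\Pr_{(I,J^*)\sim\mu_0}\big[\pi_r(I,J^*)\le\theta\big]\le2(\theta+\eta).\tag{11}$$

Draw $(I,J^*)$ from $\mu_0$. Then draw $m=\lfloor k/2\rfloor$ sets $J_1,\dots,J_m$ independently from $\mu_1(\cdot\mid I)$. Call inequality $r$ *missed* if $\sigma_r(J_i)<\sigma_r(J^*)$ for all $i$. By (11), this has probability

$$\mathbb E(1-\pi_r)^m=\int_0^1m(1-\theta)^{m-1}\Pr[\pi_r\le\theta]\,d\theta\le2\Big(\frac1{m+1}+\eta\Big)\le\frac6k.$$

The expected number of missed inequalities is at most $k/4$. So more than $k/2$ are missed with probability at most $1/2$. By (11) with $\theta=0$, the probability that some $\pi_r(I,J^*)$ is zero is at most $2M\eta\le1/12$. Fix an outcome in which neither event occurs.

For each missed inequality $r$, add a set $J$ with $|I\cap J|=1$ and $\sigma_r(J)\ge\sigma_r(J^*)$. Such a set exists because $\pi_r(I,J^*)>0$. We now have at most $k$ sets. Repeating one of them as needed, we obtain $J_1,\dots,J_{k+1}$, each meeting $I$ in one element, with

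$$\sum_{i=1}^{k+1}\sigma_r(J_i)\ge\sigma_r(J^*)\qquad\forall r.$$

*A solution that cannot be disaggregated.* Let

$$z=z(J_1)+\dots+z(J_{k+1})-z(J^*).$$

By homogeneity and the last inequality, $z$ is a solution, and it has $N=k$. Its total fuel use is $k\mathbf F$. If its vector $U$ were a sum of $k$ feasible schedules, each would use all the fuel, and (10) would give $\lambda_I(k,U)\ge0$. But (10) and linearity give $\lambda_I(k,U)=0-1=-1$. This contradicts $k$-exactness. □

## 5 Conclusion

Up to $k$ identical generators can be aggregated exactly, in size polynomial in $k$ and in the size of one generator, whenever the generator has a bounded mixed-binary linear model. The worst-case exponent of $k$ is two. Nothing in the constructions is specific to power systems, so they apply to any MILP with identical bounded mixed-binary blocks that interact only through their sum.

The results also identify what the structure used in [1] provides. Exactness can be had without it, but a size independent of the number of generators cannot be guaranteed. Characterizing the models that admit compact aggregations for all $k$ at once remains open.

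## Appendix

Here we prove Theorem 3. As in multilevel hashing [23], we split a group into parts and treat each part separately. Copies of one commitment can never be split apart, so the parts need not become small. We measure progress by the number of generators outside a short list of commitments. Call a multiset *$(H,r)$-concentrated* if there is a set of at most $H$ vectors, called *heavy*, such that at most $r$ members of the multiset, counted with multiplicity, are not heavy.

Section A handles a single heavy commitment, Section B provides the splitting functions, and Section C combines them.

## A Groups with One Heavy Commitment

**Lemma 3.** *Let $\Pi$ have the form (1) with $d=0$, and let $\rho\ge1$ be an integer. There is an aggregated formulation of size $O(n^2\rho^2S)$ with the following properties.*

1. *Every point of $\Pi$ extends to a solution with $N=1$.*
2. *Every solution satisfies $\mathbf AU\le\mathbf bN$.*
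3. *If a solution has $\|U-Nu^*\|_1\le\rho$ for some $u^*\in\{0,1\}^n$, then $U\in\Pi^{\oplus N}$, however large $N$ is.*

*Proof.* Take (3) and (6a) with $k=2\rho$ and a prime $q\in(2n\rho,4n\rho]$. For each $s\in\mathbb F$, add a flow network with nodes $(a,y)$, where $0\le a\le n$ and $y\in\mathbb F$. For $a\in[n]$ and $\beta\in\{0,1\}$, layer $a$ has an arc with label $\beta$ from each $(a-1,y)$ to $(a,y+\beta L_a(s))$. Require a nonnegative flow with supply $N$ at $(0,0)$ and demand $N^{s,y}$ at each $(n,y)$. Require also that the arcs with label 1 in layer $a$ carry $U_a$ in total.

The size bound is immediate. Property 1 holds because each $u$ defines a path that ends at $(n,f_u(s))$. Property 2 follows by adding (6a) along a row.

For Property 3, let $\delta_a=|U_a-Nu^*_a|$. This is the total flow on the arcs of layer $a$ whose label differs from $u^*_a$. So the flow along the path of $u^*$ drops by at most $\delta_a$ in layer $a$. With $y^*=f_{u^*}(s)$, it follows that $N^{s,y^*}\ge N-\rho$.

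By (3a) and (3b), the numbers $|U_a^{s,y}-u_a^*N^{s,y}|$ add up over $y$ to $\delta_a\le\rho$. Therefore

$$U_a^{s,y^*}\ge N-2\rho\ \text{ if }u_a^*=1,\qquad N^{s,y^*}-U_a^{s,y^*}\ge N-2\rho\ \text{ if }u_a^*=0.$$

We may thus subtract the table of $\max\{N-2\rho,0\}$ copies of $u^*$ without violating (3a). The rest of (3) is preserved by subtraction. By Theorem 1, what remains is the table of a multiset with at most $2\rho$ members.

The original table is therefore that of a multiset with at most $2\rho+1$ distinct vectors. Since $q>2\rho(n-1)$, each of them lies in a cell that contains no other vector. Constraint (6a) for that cell shows that it belongs to $\Pi$. □

## B Splitting a Group

The next lemma uses the standard random coding argument for list decoding.

**Lemma 4.** *Let $Q\ge2$ be a power of two and let $D=nQ$. There are functions $h_1,\dots,h_D:\{0,1\}^n\to[Q]$, computed by a Boolean circuit of size $(nQ)^{O(1)}$, with the following property. For every $(H,r)$-concentrated multiset $\mathcal M$ with $r>0$, there is an $s\in[D]$ such that every class $\{u\in\mathcal M\mid h_s(u)=y\}$ is $(H+Q^3,\,7r/Q)$-concentrated.*

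*Proof.* Put $\Lambda=Q\log_2Q$. Embed $\{0,1\}^n$ in the field with $Q^D$ elements by padding with zeros. Choose a uniformly random polynomial of degree less than $\Lambda$ over that field. Let $h_1(u),\dots,h_D(u)$ be the consecutive blocks of $\log_2Q$ bits of its value at $u$. Horner's rule gives a circuit of the required size. At any $\Lambda$ distinct vectors, all these blocks are independent and uniform.

Say that $u$ is *close* to $w\in[Q]^D$ if $h_s(u)=w_s$ for at least $6n$ indices $s$. For fixed $u$ and $w$, this has probability at most

$$\binom D{6n}Q^{-6n}\le(e/6)^{6n}\le2^{-6n}.$$

Since $Q^D=2^{n\Lambda}$, the probability that some $w$ has $\Lambda$ distinct close vectors is at most $2^{n\Lambda}2^{n\Lambda}2^{-6n\Lambda}<1$. Fix a polynomial for which no $w$ does.

Given $\mathcal M$, also declare heavy every other vector of multiplicity greater than $r/(Q\Lambda)$. This adds at most $Q\Lambda\le Q^3$ vectors. For each $s$, let $w_s$ be a value of $h_s$ taken by the largest number of non-heavy members, and let $m_s$ be that number. Counting the members that are close to $w$ separately from the rest gives

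$$\sum_{s\in[D]}m_s\le\Lambda\cdot\frac r{Q\Lambda}\cdot D+6nr=7nr.$$

Hence $m_s\le7r/Q$ for some $s$. □

## C The Recursive Formulation

### C.1 Parameters

Let $Q$ be the least power of two greater than $7nk^{1/\ell}$, so that $Q\le14nk^{1/\ell}$. Take $h_1,\dots,h_D$ from Lemma 4. For $t=0,\dots,\ell$ put

$$H_t=tQ^3,\qquad r_t=k(7n/Q)^t.$$

Then $r_0=k$ and $r_\ell<1$.

Let $\mathbb F'$ be a prime field whose order lies in $(nH_\ell^2,2nH_\ell^2]$, and let $g_u$ be the fingerprint of $u$ over $\mathbb F'$. For any set of at most $H_\ell$ vectors, some $\sigma\in\mathbb F'$ *separates* the set, meaning that the values $g_u(\sigma)$ are distinct on it.

Fix a circuit of AND and NOT gates with input $u$ and the following wires:

- wire $0$ is the constant 1, and wires $1,\dots,n$ are the inputs;
- wire $\alpha(s,y)$ indicates that $h_s(u)=y$, for $s\in[D]$ and $y\in[Q]$;
- wire $\beta(\sigma,c)$ indicates that $g_u(\sigma)=c$, for $\sigma,c\in\mathbb F'$.

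Let $\psi(u)\in\{0,1\}^\nu$ list the values of all wires. We can take $\nu=(\ell nQ)^{O(1)}$.

Let $\Psi_2(u)$ and $\Psi_3(u)$ be the arrays of all products $\psi_i\psi_j$ and $\psi_i\psi_j\psi_m$. The set $\Pi_3=\{\Psi_3(u)\mid u\in\{0,1\}^n\}$ has a description of the form (1) with no continuous variables and size $O(\nu^3)$. It consists of the bounds $0\le z\le1$, the equation $z_{000}=1$, the usual linear constraints for the gates on the entries $z_{00i}$, and

$$z_{00i}+z_{00j}+z_{00m}-2\le z_{ijm}\le\min\{z_{00i},z_{00j},z_{00m}\}.\tag{12}$$

The set $\Pi_2=\{\Psi_2(u)\mid u\in\{0,1\}^n\}$ has a similar description.

### C.2 Constraints

Take a rooted tree of depth $\ell$ in which every internal node has one child for each $(s,y)\in[D]\times[Q]$. Each node has an integer $\nu\times\nu$ matrix $W$ and a vector $P\in\mathbb R^d$. At each node we write $N=W_{00}$ and $U=(W_{0a})_{a\in[n]}$. The triple $(N,U,P)$ at the root is that of the whole group.

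At the root, we require that $(N,W)$ satisfy the $k$-exact formulation of $\Pi_2$ given by the case $d=0$ of Theorem 2.

An internal node at depth $t$ also has integer $\nu\times\nu\times\nu$ arrays $Z$ and $Z^{\sigma,c}$, for $\sigma,c\in\mathbb F'$. We require that each pair $(Z^{\sigma,c}_{000},Z^{\sigma,c})$ satisfy the formulation of Lemma 3 for $\Pi_3$, with $\rho=\lceil3\nu^3r_t\rceil$. Marking the variables of child $(s,y)$ by the superscript $[s,y]$, we also require

$$Z^{\sigma,c}_{00i}=W_{\beta(\sigma,c),i}\qquad\forall\sigma,c,i\tag{13a}$$

$$\sum_cZ^{\sigma,c}=Z\qquad\forall\sigma\tag{13b}$$

$$W^{[s,y]}_{ij}=Z_{\alpha(s,y),i,j}\qquad\forall s,y,i,j\tag{13c}$$

$$\sum_y(N,U,P)^{[s,y]}=(N,U,P)\qquad\forall s.\tag{13d}$$

At a leaf, write $N^{\sigma,c}=W_{\beta(\sigma,c),0}$ and $U^{\sigma,c}=(W_{\beta(\sigma,c),a})_{a\in[n]}$. We introduce vectors $P^{\sigma,c}\in\mathbb R^d$ and require

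$$\mathbf AU^{\sigma,c}+\mathbf BP^{\sigma,c}\le\mathbf bN^{\sigma,c}\quad\forall\sigma,c,\qquad\qquad\sum_cP^{\sigma,c}=P\quad\forall\sigma.\tag{14}$$

All of these constraints are homogeneous.

### C.3 Exactness and Size

*Proof of Theorem 3.* Let $(u,p)\in\Pi$. Call a node *active* if $h_s(u)=y$ for every edge $(s,y)$ on its path from the root. At active nodes set $W=\Psi_2(u)$ and $P=p$. At active internal nodes set $Z=Z^{\sigma,g_u(\sigma)}=\Psi_3(u)$ for all $\sigma$, and at active leaves set $P^{\sigma,g_u(\sigma)}=p$ for all $\sigma$. Set all other such arrays and vectors to zero. By Theorem 2 and Lemma 3, this extends to a solution with $N=1$.

Now take any solution with $0\le N\le k$ at the root. We prove the following claim by induction from the leaves.

> If a node at depth $t$ has $W=\sum_{u\in\mathcal M}\Psi_2(u)$ for some $(H_t,r_t)$-concentrated multiset $\mathcal M$, then $(U,P)\in\Pi^{\oplus N}$ at that node.

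The root satisfies the hypothesis by Theorem 2, so the claim implies $k$-exactness.

At a leaf we have $r_\ell<1$, so $\mathcal M$ has at most $H_\ell$ distinct vectors. Choose $\sigma$ that separates them. Then every pair $(N^{\sigma,c},U^{\sigma,c})$ is pure, and these pairs add up to $(N,U)$. The claim follows from (14) and Lemma 1.

At an internal node, choose $\sigma$ that separates the heavy vectors. Let $\mathcal M_c$ consist of the members of $\mathcal M$ with $g_u(\sigma)=c$. Let $e_c$ be the number of them that are not heavy, so that $\sum_ce_c\le r_t$. Let $u^c$ be the heavy vector with $g_{u^c}(\sigma)=c$ if there is one, and an arbitrary binary vector otherwise.

By (13a), $Z^{\sigma,c}_{00i}=\sum_{u\in\mathcal M_c}\psi_i(u)$. In particular $Z^{\sigma,c}_{000}=N_c:=|\mathcal M_c|$, and

$$|Z^{\sigma,c}_{00i}-N_c\,\psi_i(u^c)|\le e_c\qquad\forall i.\tag{15}$$

By Property 2 of Lemma 3, $Z^{\sigma,c}$ satisfies the description of $\Pi_3$ with its constants multiplied by $N_c$. If one of $\psi_i(u^c)$, $\psi_j(u^c)$, $\psi_m(u^c)$ is zero, then (12) and (15) give $0\le Z^{\sigma,c}_{ijm}\le e_c$. If all three are one, they give $N_c-3e_c\le Z^{\sigma,c}_{ijm}\le N_c$. Hence

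$$\|Z^{\sigma,c}-N_c\Psi_3(u^c)\|_1\le3\nu^3r_t\le\rho.$$

By Property 3 of Lemma 3, $Z^{\sigma,c}=\sum_{u\in\mathcal M'_c}\Psi_3(u)$ for some multiset $\mathcal M'_c$ with $N_c$ members.

This multiset may differ from $\mathcal M_c$, but at most $ne_c$ of its members are not heavy. Indeed, if no heavy vector has fingerprint value $c$, then $N_c=e_c$. Otherwise, (15) for $i=1,\dots,n$ shows that at most $ne_c$ members of $\mathcal M'_c$ differ from $u^c$.

Let $\mathcal M'$ be the union of the multisets $\mathcal M'_c$, with multiplicities added. It is $(H_t,nr_t)$-concentrated, and $Z=\sum_{u\in\mathcal M'}\Psi_3(u)$ by (13b). By Lemma 4, there is an $s$ for which every class $\{u\in\mathcal M'\mid h_s(u)=y\}$ is $(H_{t+1},r_{t+1})$-concentrated. By (13c), the matrix $W^{[s,y]}$ is the sum of $\Psi_2$ over that class. The induction hypothesis thus applies to child $(s,y)$ for every $y$. Adding the resulting schedules by (13d) proves the claim.

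It remains to count. There are $(nQ^2)^t$ nodes at depth $t$. Each contributes size at most $\nu^{O(1)}(r_t^2+1)S$, and this bound also covers the extra constraint at the root. For $t\le\ell$ we have

$$(nQ^2)^t\,r_t^2=(49n^3)^tk^2,\qquad(nQ^2)^t\le(196n^3)^\ell k^2.$$

Since $\nu=(\ell nQ)^{O(1)}$ and $Q\le14nk^{1/\ell}$, the total size is at most

$$2(\ell+1)\,(196n^3)^\ell\,\nu^{O(1)}\,k^2S\ \le\ (2n)^{C\ell}\,k^{2+C/\ell}\,S$$

for an absolute constant $C$. □
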